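# How few quantizer cells suffice for abstractions with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction of memory span $N$ predicts the state of a control system from the last $N$ inputs and quantizer cells. We ask how many non-overlapping convex cells are needed for a prediction error of at most $\varepsilon$, with $N$ fixed and $\varepsilon\to0$. We consider $n$-dimensional systems with finitely many inputs, each acting as a $C^{1,1}$-diffeomorphism, in which a set of states of positive volume can stay in the operating range for $N$ steps. Let $d=\lceil n/N\rceil$. With cells of bounded eccentricity, order $\varepsilon^{-n}$ cells are needed for every $N$. Under a generic rank condition, we construct quantizers on which Reißig's algorithm, unmodified, needs only $O(\varepsilon^{-(n+d)/2})$ cells. This exponent is optimal for each such system when the algorithm uses strongly convex supersets of a fixed radius. For an explicit system it is optimal among all methods that enclose the attainable sets of single cells in convex sets. If attainable sets are merely inflated by $\varepsilon^\alpha$, $1<\alpha<2$, the optimal exponent under the same assumptions is $d$.

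## I. Introduction

A finite abstraction of a continuous system can be made more accurate by refining its quantizer or by increasing its memory span [2]. Reißig [1] made the second option computable for nonlinear systems

$$x_{k+1}=G(x_k,u_k),\qquad x_k\in\mathbb R^n .\tag{1}$$

His algorithm embeds each cell in a strongly convex set and encloses the attainable sets of the latter in polyhedra. These polyhedra are shared among all sequences of cells, so the number of half-spaces to be computed is proportional to the number of cells. The number of cells also determines how many bits a sensor must transmit per sample. The quantizers in [1] are built from small copies of one polyhedron. That paper points out that their size grows exponentially with $n$, and it asks for an automated way of designing them.

Later work has tightened the enclosures [3], optimized the aspect ratio of a grid of given cell volume [4], and adapted cells to a control task [5]. Delimpaltadakis and Gleizer [6] prove that autonomous systems require order $\varepsilon^{-n}$ abstract states for a mean square error $\varepsilon^2$. With memory, however, abstract states are words of cells, and counting words only shows that order $\varepsilon^{-n/N}$ cells are needed. To our knowledge, the range between $\varepsilon^{-n/N}$ and $\varepsilon^{-n}$ has not been narrowed.

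In this paper we determine the least number of cells with which $N$ consecutive cells and inputs confine the next state to a set of diameter $\varepsilon$. Throughout,

$$d=\lceil n/N\rceil .$$

Under the hypotheses (H1)–(H3) of Section II, and for non-overlapping cells, the answers are as follows.

| Cells | Enclosures of attainable sets | Least number of cells |
|---|---|---|
| convex, of bounded eccentricity | exact | $\Theta(\varepsilon^{-n})$ |
| convex | those of [1], fixed radius of strong convexity | $\Theta(\varepsilon^{-(n+d)/2})$ |
| convex | inflated by $\varepsilon^\alpha$, $1<\alpha<2$ | $\Theta(\varepsilon^{-d})$ |
| arbitrary, if no state repeats among $N$ consecutive ones | exact | $\Theta(\varepsilon^{-n/N})$ |

The second line is the main result. Memory lowers the exponent of the method in [1] from $n$ to $(n+1)/2$. This value is reached at $N=n$, and no larger fixed memory span improves it. An example shows that, in the worst case, no other choice of convex enclosures does better. The savings concern cells and half-spaces; the number of admissible words remains of order $\varepsilon^{-n}$.

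Our cells are thin in $d$ directions, which vary over the state space so that any $N$ successive cells complement each other. Several ingredients are classical. Recovering a state from successive partial measurements goes back to Takens [7] and Aeyels [8]. The proportions $\varepsilon:\sqrt\varepsilon$ are familiar from the approximation of convex bodies [9]. Our choice of directions follows the local-to-global pattern of Donaldson's estimated transversality [10], and the last line of the table is a version of random binning [11].

Section II fixes the setting. Section III constructs the quantizers, Section IV proves the lower bounds, and Section V presents two examples.

## II. Preliminaries

### A. Basic notation

We write $[a;b)$ for the set of integers $k$ with $a\le k<b$, $\bar B(x,r)$ for a closed Euclidean ball, and $M^*$ for the transpose of $M$. A set is *$r$-convex* if it is an intersection of closed balls of radius $r$. Constants in $O(\cdot)$ may depend on the system, the operating range, $N$, and parameters declared fixed. They never depend on $\varepsilon$ or on the quantizer.

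### B. Discrete-time systems

Fix $n\ge2$ and $N\ge1$. We always assume the following.

**(H1)** The input alphabet $U$ is finite, $X\subseteq\mathbb R^n$ is open, and each $G(\cdot,v)$, $v\in U$, is a $C^{1,1}$-diffeomorphism of $X$ onto an open subset of $X$. The operating range $K\subseteq X$ is a compact convex polyhedron with nonempty interior.

Let $K'\subseteq X$ be a compact convex neighborhood of $K$. For an input word $w$ of length at most $N$, let $\Phi^w$ map the initial state of (1) to the state reached under $w$. On each compact subset of $X$, these finitely many maps are bi-Lipschitz, and their derivatives and the inverses of their derivatives are Lipschitz.

A *$\delta$-chain* is a pair $(u,x)\in U^N\times K^N$ with $\|G(x_j,u_j)-x_{j+1}\|\le\delta$ for $j\in[0;N-1)$. Given a chain, we set

$$\Phi_j=\Phi^{u_j\dots u_{N-1}},\qquad \Gamma_j=\Phi_j'(x_j)^{-1},\qquad j\in[0;N).$$

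A *trajectory* is a $0$-chain. Its *end point* is $y=\Phi_j(x_j)$, which does not depend on $j$. Along a trajectory, the solutions of the variational equation

$$\xi_{j+1}=D_1G(x_j,u_j)\,\xi_j\tag{2}$$

are the sequences $\xi_j=\Gamma_j\xi$, $\xi\in\mathbb R^n$.

The lower bounds need trajectories to exist in sufficient supply.

**(H2)** For some $u\in U^N$, the initial states of the trajectories with input $u$ form a set of positive volume.

The construction needs a rank condition.

**(H3)** For every trajectory there are $d\times n$-matrices $L_0,\dots,L_{N-1}$, with $L_i=L_j$ whenever $x_i=x_j$, such that only the zero solution of (2) satisfies $L_j\xi_j=0$ for all $j\in[0;N)$.

Proposition III.4 shows that (H3) holds generically. Some such condition is needed: if one input acts as the identity, repeating it reveals nothing beyond the current cell.

### C. Quantizers and abstractions

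A *quantizer* $C$ is a finite family of compact convex sets, called *cells*, whose union is $K$ and whose interiors are nonempty and pairwise disjoint. Overflow symbols play no role here.

A family of *enclosures* assigns a set $E(\Delta,w)\supseteq\Phi^w(\Delta)$ to each cell $\Delta$ and each word $w$ of length $1,\dots,N$. It is *exact* if equality always holds. The *prediction set* of a word $(u,\Delta)\in U^N\times C^N$ is

$$\Pi(u,\Delta)=\bigcap_{j=0}^{N-1}E(\Delta_j,u_j\dots u_{N-1}).\tag{3}$$

The *resolution* of the family is the largest diameter of a nonempty prediction set.

Given a signal of inputs and cells, let $\Pi_k$ be the prediction set formed from the times $k-N,\dots,k-1$. The associated abstraction consists of the signals with $\Delta_k\cap\Pi_k\neq\emptyset$ for all $k\ge N$. For exact enclosures, (3) is the set of end points of the trajectories with input $u$ that visit $\Delta_0,\dots,\Delta_{N-1}$.

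Under (H2), the prediction sets cover a fixed set of positive volume. Resolution $\varepsilon$ therefore requires at least $c\varepsilon^{-n}$ nonempty prediction sets, for some $c>0$. This gives the counting bound of order $\varepsilon^{-n/N}$ on $|C|$, whether or not the cells are convex.

We use two results from [1].

**(F1)** There is $r_0>0$ such that $\Phi^w(\Omega)$ is convex whenever $\Omega\subseteq K'$ is $r$-convex, $r\le r_0$, and $w$ has length at most $N$. This is the theorem in [1, Sec. IV-B], with its two constants bounded by compactness.

**(F2)** Let $\widehat\Delta\supseteq\Delta$ be such a set, and let $\Sigma$ be a finite set of pairs $(p,\nu)$, where $\nu$ is an outer normal to $\widehat\Delta$ at $p$. Then the polyhedron

$$E(\Delta,w)=\{y:\ \langle\nu,(\Phi^w)'(p)^{-1}(y-\Phi^w(p))\rangle\le0\ \text{ for all }(p,\nu)\in\Sigma\}\tag{4}$$

contains $\Phi^w(\widehat\Delta)$. For each word of $N$ cells that it has not already discarded, the algorithm tests successor cells against the corresponding set (3) [1, Secs. III-C, III-D].

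## III. Construction of quantizers

**Theorem III.1.** *Assume (H1) and (H3), and fix $r\in(0,r_0]$. There is a constant $b$ such that the following hold for all sufficiently small $\varepsilon>0$.*

*(a) There is a polyhedral quantizer with at most $b\varepsilon^{-(n+d)/2}$ cells, each with an $r$-convex superset in $K'$ and $2n$ pairs $(p,\nu)$, for which the enclosures (4) have resolution at most $\varepsilon$.*

*(b) There is a polyhedral quantizer with at most $b\varepsilon^{-d}$ cells for which the enclosures $\Phi^w(\Delta)+\bar B(0,\varepsilon/b)$ have resolution at most $\varepsilon$.*

*In both cases, at most $b\varepsilon^{-n}$ words have a nonempty prediction set. Moreover, along any signal of the abstraction, any points $z_k\in\Delta_k\cap\Pi_k$ satisfy $\|z_{k+1}-G(z_k,u_k)\|\le\varepsilon$ for all $k\ge N$.*

In case (a), the algorithm of [1] thus computes only $O(\varepsilon^{-(n+d)/2})$ half-spaces. By the last assertion, its signals violate the dynamics by no more, in order of magnitude, than those obtained from a grid of mesh $\varepsilon$. The proof occupies the next three subsections.

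### A. Choice of directions

Let $\mathcal L=[-1,1]^{d\times n}$. For a polynomial $p$ in finitely many matrices from $\mathcal L$, let $\|p\|$ be the maximum of $|p|$.

**Lemma III.2.** *Assume (H1) and (H3). There are $\delta,\sigma>0$, and a matrix $L_Q\in\mathcal L$ for each closed cube $Q$ of the grid of mesh $\delta$ that meets $K$, such that*

$$\sum_{j=0}^{N-1}\|L_{Q_j}\Gamma_j\xi\|^2\ge\sigma^2\|\xi\|^2\tag{5}$$

*for all $\xi\in\mathbb R^n$, all $\delta$-chains, and all cubes $Q_j\ni x_j$.*

*Proof.* We obtain a bound that is independent of $\delta$, and choose $\delta$ last. To a chain and a map $\pi\colon[0;N)\to[0;N)$, associate the polynomial

$$p(M_0,\dots,M_{N-1})=\det\sum_j\Gamma_j^*M_{\pi(j)}^*M_{\pi(j)}\Gamma_j .$$

There are $\beta,\delta_0>0$ such that $\|p\|\ge\beta$ for every $\delta_0$-chain and every $\pi$ for which $\pi(i)=\pi(j)$ implies $\|x_i-x_j\|\le\sqrt n\,\delta_0$. Otherwise, compactness would give a trajectory and a map $\pi$ with $p\equiv0$ for which $\pi(i)=\pi(j)$ implies $x_i=x_j$. We could then set $M_{\pi(j)}=L_j$ with the matrices from (H3), and these give $p>0$.

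Let $\delta\le\delta_0$. Call $(u,Q_0,\dots,Q_{N-1})$ an *itinerary* if some $\delta$-chain $(u,x)$ has $x_j\in Q_j$ for all $j$. The maps $G(\cdot,v)$ are bi-Lipschitz on $K$. Hence two $\delta$-chains with the same input that share a cube at one index are $O(\delta)$ apart at all indices. So each cube occurs in at most $D$ itineraries, where $D$ is independent of $\delta$.

Choose one chain for each itinerary, and form the matrix

$$H=\sum_j\Gamma_j^*L_{Q_j}^*L_{Q_j}\Gamma_j .$$

Its determinant is a polynomial of degree at most $2n$ in at most $N$ of the unknown matrices $L_Q$, and has norm at least $\beta$.

Now fix the unknowns one cube at a time. By Lemma A.2, each choice can be made so that each of the at most $D$ polynomials involved keeps at least a fraction $\tau$ of its current norm. Here $\tau\in(0,1]$ is independent of $\delta$. Each polynomial is involved at most $N$ times, so in the end $\det H\ge\tau^N\beta$ for every itinerary.

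The matrices $H$ are positive semidefinite and uniformly bounded. Their least eigenvalues are therefore at least $2\sigma^2$, for some $\sigma>0$ independent of $\delta$. Passing to another chain with the same itinerary changes $H$ by $O(\delta)$. Thus (5) holds if $\delta$ is small enough. ∎

### B. The cells

Fix the data from Lemma III.2, and let $0<\eta\le\ell\le1$. For each cube $Q$, choose an orthonormal basis $f_1,\dots,f_n$ with $L_Qf_i=0$ for $i>d$. Set $s_i=\eta$ for $i\le d$ and $s_i=\ell$ for $i>d$, and define the box

$$Y_Q=\Big\{\sum_i t_if_i:\ |t_i|\le s_i\Big\}.$$

Tile $\mathbb R^n$ with translates of $\frac12Y_Q$, intersect the tiles with $Q\cap K$, and keep the intersections that have nonempty interior. Doing this for all $Q$ gives a polyhedral quantizer $C(\eta,\ell)$ with

$$|C(\eta,\ell)|=O(\eta^{-d}\ell^{-(n-d)}).\tag{6}$$

Choose a point $x_\Delta$ in each cell. If $\Delta$ comes from $Q$, then $\Delta\subseteq x_\Delta+Y_Q$. For $A\ge1$ and small $\ell$, we define enclosures

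$$E_A(\Delta,w)=\Phi^w(x_\Delta+AY_Q)+\bar B(0,A\eta).$$

**Proposition III.3.** *For each fixed $A\ge1$ there are $\ell_0,b_0>0$ with the following property. If $\eta\le\ell\le\ell_0$, then the enclosures $E_A$ have resolution at most $b_0\eta$, and at most $b_0\eta^{-n}$ words have a nonempty prediction set.*

*Proof.* Let $\ell_0$ be so small that all the boxes $x_\Delta+AY_Q$ lie in $K'$. Let $y,y'\in\Pi(u,\Delta)$, let $\Delta_j$ come from $Q_j$, and put $x_j=x_{\Delta_j}$. There are $p_j,p_j'\in x_j+AY_{Q_j}$ with

$$y=\Phi_j(p_j)+O(\eta),\qquad y'=\Phi_j(p_j')+O(\eta).$$

In particular, $\Phi_j(x_j)=y+O(\ell)$ for all $j$. For $j<N-1$ we have $\Phi_j(x_j)=\Phi_{j+1}(G(x_j,u_j))$, and therefore $G(x_j,u_j)-x_{j+1}=O(\ell)$. So $(u,x)$ is a $\delta$-chain if $\ell_0$ is small.

Next, $\|p_j-p_j'\|=O(\|y-y'\|+\eta)$, and $\Phi_j'$ varies by $O(\ell)$ on the box. Hence

$$\Gamma_j(y-y')=p_j-p_j'+O(\ell\|y-y'\|+\eta).$$

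The matrix $L_{Q_j}$ annihilates $f_{d+1},\dots,f_n$, so $L_{Q_j}(p_j-p_j')=O(\eta)$. Now (5) yields $\sigma\|y-y'\|=O(\ell\|y-y'\|+\eta)$. For small $\ell_0$, this gives $\|y-y'\|=O(\eta)$.

To count words, fix $w$ and a set of diameter $\eta$. Suppose that the enclosures of two cells $\Delta,\Delta'$ from the same cube $Q$ both meet this set. Then the boxes $x_\Delta+AY_Q$ and $x_{\Delta'}+AY_Q$ are at distance $O(\eta)$. Since $\bar B(0,\eta)\subseteq Y_Q$, the difference $x_\Delta-x_{\Delta'}$ lies in a bounded multiple of $Y_Q$. The number of cubes is fixed, so the set meets the enclosures of $O(1)$ cells, and hence the prediction sets of $O(1)$ words. All prediction sets lie in a fixed bounded region, which is covered by $O(\eta^{-n})$ sets of diameter $\eta$. ∎

### C. Proof of Theorem III.1

For (a), let $\eta$ be small and put $\ell=(r\eta/\sqrt n)^{1/2}$. Let $\widehat\Delta$ be the ellipsoid with center $x=x_\Delta$ and semi-axes $\sqrt n\,s_if_i$. It contains $\Delta$ and lies in $K'$. By Lemma A.1(i) it is $r$-convex, so (F1) and (F2) apply. We use the $2n$ pairs

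$$(p,\nu)=(x\pm\sqrt n\,s_if_i,\ \pm f_i).$$

Let $y$ belong to (4). Write $\Phi=\Phi^w$ and $z=\Phi'(x)^{-1}(y-\Phi(x))$. For each of the points $p$,

$$\Phi'(p)^{-1}(y-\Phi(p))=z-(p-x)+O(\ell\|z\|+\ell^2).$$

The inequalities in (4) therefore give

$$|\langle f_i,z\rangle|\le\sqrt n\,s_i+O(\ell\|z\|+\ell^2),\qquad i=1,\dots,n.$$

Summing over $i$ shows that $\|z\|=O(\ell)$ when $\ell$ is small. Substituting this back and using $\ell^2=O(\eta)$, we get $|\langle f_i,z\rangle|=O(s_i)$. Also, $y=\Phi(x+z)+O(\eta)$. Thus $E\subseteq E_A$ for a constant $A\geq 1$ independent of $\eta$.

For (b), the enclosures $\Phi^w(\Delta)+\bar B(0,\eta)$ lie in $E_A$ with $A=1$.

In either case, let $\lambda\ge1$ be a Lipschitz constant for the maps $G(\cdot,v)$ on $K'\cup\bigcup_w\Phi^w(K')$. Apply Proposition III.3 with $\lambda A$ in place of $A$, and set $\eta=\varepsilon/b_0$. In case (b), set $\ell=\ell_0$. The proposition and (6) give the claimed resolution and both counts.

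Finally, $z_k\in K\cap E_A(\Delta,w)$ implies $G(z_k,u_k)\in E_{\lambda A}(\Delta,wu_k)$ for words $w$ shorter than $N$. Also $G(z_k,u_k)\in E_{\lambda A}(\Delta_k,u_k)$. So $G(z_k,u_k)$ and $z_{k+1}$ lie in a common prediction set of the family $E_{\lambda A}$, whose diameter is at most $\varepsilon$. ∎

### D. The rank condition

**Proposition III.4.** *Under (H1), the condition in (H3) holds for every trajectory whose states are distinct. Moreover, there is a residual set of right hand sides in $C^\infty(X,X^U)$, with the Whitney topology, on which (H1) implies (H3).*

*Proof.* Split the coordinates of $\xi$ into $N$ groups of at most $d$ members. If the states are distinct, we are free to choose $L_j$ so that $L_j\Gamma_j\xi$ lists the $j$th group.

Now fix an input word and a pattern of coincidences with $s<N$ distinct states. Let $m$ be the number of distinct pairs $(x_j,u_j)$, $j\in[0;N-1)$. These pairs are the edges of a connected multigraph on $s$ vertices that contains a cycle, so $m\ge s$. The equations $G(x_j,u_j)=x_{j+1}$ impose $mn$ independent conditions on the values of $G$ at the $s$ points.

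Let every $L_j$ be the projection onto the first $d$ coordinates. Failure of the rank condition is then an algebraic condition on the derivatives of $G$ at these points. It defines a proper subset, because the rank condition holds when every derivative is the cyclic shift of coordinates by $d$ places.

The offending $s$-fold $1$-jets thus lie in finitely many submanifolds of codimension greater than $sn$. By the multijet transversality theorem [12, Ch. II, Thm. 4.13], the $s$-fold jets of a residual set of maps miss such submanifolds. There are only finitely many words and patterns. ∎

## IV. Lower bounds

The following bounds do not need (H3), and they apply to quantizers designed with full knowledge of the system.

**Theorem IV.1.** *Assume (H1) and (H2), and fix $r,\Lambda>0$. There are $c,\kappa>0$ such that the following hold for all sufficiently small $\varepsilon$, every quantizer $C$, and every family of enclosures with resolution at most $\varepsilon$.*

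*(a) If each cell has an $r$-convex superset $\widehat\Delta\subseteq X$ with $\Phi^w(\widehat\Delta)\subseteq E(\Delta,w)$ for all $w$, then $|C|\ge c\varepsilon^{-(n+d)/2}$.*

*(b) If $\Phi^w(\Delta)+\bar B(0,\kappa\varepsilon^2)\subseteq E(\Delta,w)$ for all $\Delta$ and $w$, then $|C|\ge c\varepsilon^{-d}$.*

*(c) The bound in (b) holds for arbitrary enclosures, including exact ones, if $G$ is affine in $x$, or $d\le2$, or $Nd\le n+1$.*

*(d) If the diameter of each cell is at most $\Lambda$ times its inradius, then $|C|\ge c\varepsilon^{-n}$.*

Part (c) covers every $N$ when $n\le6$. The idea of the proof is that a quantizer with too few cells has a trajectory along which each cell, or its superset, is thin in at most $d-1$ directions. Since $N(d-1)<n$, one direction then goes unobserved.

### A. Auxiliary results

By John's theorem [9], each cell satisfies $o+J\subseteq\Delta\subseteq o+nJ$ for some point $o$ and some ellipsoid $J$ centered at the origin. Let $a_1\ge\dots\ge a_n$ be the lengths of the semi-axes of $J$, and let $W$ be the span of the first $n-d+1$ axes. Then

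$$\operatorname{vol}\Delta\le(2n)^na_1\cdots a_n,\qquad a_1\le\operatorname{diam}K.\tag{7}$$

For $\theta\in(0,1)$, the *core* of $\Delta$ is $(1-\theta)\Delta+\theta o$. By convexity,

$$x+\theta J\subseteq\Delta\quad\text{for every }x\text{ in the core.}\tag{8}$$

**Lemma IV.2.** *Let $Z\subseteq K$ be compact and of positive volume, and let $\Psi_1,\dots,\Psi_m$ be $C^1$-diffeomorphisms defined on $X$ that map $Z$ into $K$. There is $\theta\in(0,1)$ with the following property. If cells of total volume at most $\theta$ are discarded from any quantizer, then at least half of $Z$, by volume, consists of points $z$ for which each $\Psi_k(z)$ lies in the core of a retained cell.*

*Proof.* A core occupies a fraction $(1-\theta)^n\ge1-n\theta$ of its cell. The part of $K$ outside the retained cores thus has volume at most $\theta+n\theta\operatorname{vol}K$. The Jacobian determinants of the $\Psi_k$ are bounded away from zero on $Z$. So the preimages of that part in $Z$ have total volume $O(\theta)$. ∎

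**Lemma IV.3.** *There are $b,\kappa>0$ such that the following holds for small $\varepsilon$. Given a trajectory with end point $y$ and subspaces $W_0,\dots,W_{N-1}$ of dimension $n-d+1$, there is $\xi$ with $\|\xi\|=2\varepsilon$ such that the vectors $\xi_j=\Gamma_j\xi$ satisfy*

$$\xi_j\in W_j,\qquad\|\xi_j\|\le b\varepsilon,\qquad\|\Phi_j(x_j+\xi_j)-y-\xi\|\le\kappa\varepsilon^2,\tag{9}$$

$$y+\xi=\Phi_j(x_j+\xi_j+\rho_j)\quad\text{for some }\rho_j\text{ with }\|\rho_j\|\le b\varepsilon^2.\tag{10}$$

*If $G$ is affine in $x$, then $\rho_j=0$.*

*Proof.* The $N$ subspaces $\Gamma_j^{-1}W_j$ each have codimension $d-1$, so they share a line. Choose $\xi$ on that line, and apply Taylor's formula to $\Phi_j$ and $\Phi_j^{-1}$. The constants are uniform because $K$ is compact and $U$ is finite. ∎

### B. Proof of Theorem IV.1

Take $u$ from (H2), and let $Z$ be the compact set of initial states of the trajectories with input $u$. Obtain $\theta$ from Lemma IV.2, applied to the maps $x_0\mapsto x_j$. With $b$ from Lemma IV.3, fix $R$ such that

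$$\theta R\ge2b,\qquad\theta^2R^2\ge4br.\tag{11}$$

Call a cell *long* if $a_1>R\sqrt\varepsilon$, and *wide* if $a_{n-d+1}>R\varepsilon$.

In each case, suppose that $|C|$ is below the asserted bound. We shall discard cells whose total volume is at most $\theta$ if $c$ is small. Lemma IV.2 then gives a trajectory with each $x_j$ in the core of a retained cell $\Delta_j$. Its end point $y$ lies in $\Pi(u,\Delta)$. Choose $\xi$ by Lemma IV.3, using the subspaces $W_j$ of these cells. It suffices to show $y+\xi\in\Pi(u,\Delta)$, since this contradicts the assumed resolution.

Note first that, by (8), (9) and (11),

$$\xi_j\in\tfrac\theta2J_j\quad\text{and}\quad x_j+2\xi_j\in\Delta_j\qquad\text{if }\Delta_j\text{ is wide.}\tag{12}$$

*(a)* Discard the cells that are neither long nor wide. By (7), each has volume at most $(2nR)^n\varepsilon^{(n+d)/2}$.

By (8), $x_j$ is the midpoint of a segment of length $2\theta a_1$ in $\Delta_j$. Lemma A.1(ii) gives

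$$\bar B\big(x_j,\theta^2a_1^2/(2r)\big)\subseteq\widehat\Delta_j .$$

If $\Delta_j$ is long, this ball has radius at least $2b\varepsilon$, and so it contains $x_j+\xi_j+\rho_j$. If $\Delta_j$ is wide, the radius is at least $2b\varepsilon^2$, so $x_j+2\rho_j\in\widehat\Delta_j$. Taking the midpoint with the point in (12), we again get $x_j+\xi_j+\rho_j\in\widehat\Delta_j$. By (10), $y+\xi$ lies in all $N$ enclosures.

*(b)* Discard the cells that are not wide. By (7), each has volume $O(\varepsilon^d)$. By (12), $x_j+\xi_j\in\Delta_j$, and (9) places $y+\xi$ in all $N$ enclosures.

*(c)* Discard the same cells as in (b). By (10), it suffices to show $x_j+\xi_j+\rho_j\in\Delta_j$. If $G$ is affine, this follows from (12).

In general, call a cell *flat* if $a_n\le R\varepsilon^2$. If $\Delta_j$ is not flat, then $x_j+2\rho_j\in\Delta_j$ by (8) and (11), and taking a midpoint finishes the argument. It remains to choose the trajectory so that it avoids flat cells.

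If $d\le2$, a flat cell has volume $O(\varepsilon^2)=O(\varepsilon^d)$, so we can discard these cells too.

Suppose $Nd\le n+1$. Consider a sequence of $N$ cells whose $j$th member is flat, and all trajectories with input $u$ that visit this sequence. Their end points lie in one prediction set, so their states $x_j$ form a set of diameter $O(\varepsilon)$. This set also lies in a slab of width $2nR\varepsilon^2$. Hence their initial states occupy a volume $O(\varepsilon^{n+1})$. There are at most $c^N\varepsilon^{-Nd}$ sequences, so the total volume is $O(c^N)$. For small $c$ this is less than $\frac12\operatorname{vol}Z$, and some trajectory provided by Lemma IV.2 avoids all flat cells.

*(d)* Discard the cells with $a_n\le R\varepsilon$. Their inradius is at most $nR\varepsilon$, so each has volume $O(\varepsilon^n)$. By (8), $\Delta_j$ contains $\bar B(x_j,2b\varepsilon)$, and (10) applies. ∎

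The proof uses the disjointness of interiors only to bound the total volume of the cells. It therefore extends to coverings of bounded multiplicity, with $c$ depending on that bound.

**Corollary IV.4.** *Assume (H1)–(H3). The least number of cells of a quantizer that permits resolution $\varepsilon$ is $\Theta(\varepsilon^{-(n+d)/2})$ for the enclosures (4) with a fixed $r\le r_0$. It is $\Theta(\varepsilon^{-d})$ for the enclosures $\Phi^w(\Delta)+\bar B(0,\varepsilon^\alpha)$ with a fixed $\alpha\in(1,2)$, and also for exact enclosures in the cases of Theorem IV.1(c).*

The first line of the table in Section I follows from Theorem IV.1(d) and a uniform subdivision of a fixed triangulation of $K$.

### C. Non-convex cells

The rounding of $n/N$ up to $d$ is caused by the convexity of the cells. Without convexity, the counting bound of Section II-C can be attained.

**Proposition IV.5.** *Assume (H1), and assume that no trajectory repeats a state. Then $K$ can be divided into $O(\varepsilon^{-n/N})$ non-overlapping finite unions of polyhedra for which exact enclosures have resolution at most $\varepsilon$.*

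*Proof.* By compactness, the states of each trajectory are more than some fixed $\delta_1>0$ apart. Cut $K$ into pieces by a cubic grid of small mesh $\eta$, and group the pieces into $O(1)$ regions of diameter at most $\delta_1$. Color the pieces independently and uniformly with $M$ colors. A cell is the union of the pieces with a given region and color.

Consider the itineraries of trajectories through the pieces. As in the proof of Lemma III.2, each piece occurs in $O(1)$ of them, so there are $O(\eta^{-n})$ in all.

Take two itineraries with the same input whose $j$th pieces are distinct but lie in a common region, for every $j$. All $2N$ pieces are then distinct. The event that the two color sequences agree has probability $M^{-N}$, and it shares pieces with $O(\eta^{-n})$ other events of this kind.

The Lovász local lemma [13] states that events of probability at most $p$, each mutually independent of all but $D$ others, can all be avoided if $\mathrm e\,p(D+1)\le1$. So they can be avoided for some $M=O(\eta^{-n/N})$. Two trajectories with the same inputs and cells then share a piece at some time, and their end points are $O(\eta)$ apart. Take $\eta$ to be a small multiple of $\varepsilon$. ∎

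## V. Examples

### A. A limit for all convex enclosures

Theorem IV.1(a) leaves open whether strong convexity is itself wasteful. We now show that, in the worst case, even the exact convex hulls of the attainable sets do not improve the exponent.

Let $e$ be the last coordinate vector, and consider

$$\dot x=v\sqrt{1+\|x\|^2}\;e,\qquad v\in U=\{1,\dots,N\},\tag{13}$$

sampled with period $1$. The flow for $v=1$ is

$$\varphi_t(x)=\big(x^{(1)},\dots,x^{(n-1)},\ x^{(n)}\cosh t+\sqrt{1+\|x\|^2}\,\sinh t\big),$$

and $G(\cdot,v)=\varphi_v$. Let $Z=[0,1]^n$, and let $K$ be a box containing $\varphi_k(Z)$ for $k=0,\dots,2N-2$. Then (H1) and (H2) hold. So does (H3), because the last coordinate increases strictly along trajectories.

**Theorem V.1.** *For the sampled system (13) there is $c>0$ such that, for all sufficiently small $\varepsilon$, every quantizer that admits convex enclosures of resolution at most $\varepsilon$ has at least $c\varepsilon^{-(n+d)/2}$ cells. If $N\ge n$, the same holds with the single input $U=\{1\}$.*

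*Proof.* The Hessian of $\sqrt{1+\|x\|^2}$ is positive definite. Hence there is $\mu>0$ such that, for $t\ge1$ and $p\pm h\in K$, the midpoint of the two points $\varphi_t(p\pm h)$ equals $\varphi_t(p)+se$ with $s\ge\mu\|h\|^2$. Consequently,

$$p\pm h\in\Delta\quad\Longrightarrow\quad\varphi_t(p)+[0,\mu\|h\|^2]\,e\subseteq\operatorname{conv}\varphi_t(\Delta).\tag{14}$$

Obtain $\theta$ from Lemma IV.2 for the maps $\varphi_0,\dots,\varphi_{2N-2}$, and obtain $b,\kappa$ from Lemma IV.3. Fix $R$ with

$$\theta R\ge\max\{2b,2\},\qquad\mu\theta^2R^2\ge\max\{4\kappa,2\},$$

and define long and wide cells as in Section IV-B.

Suppose $|C|<c\varepsilon^{-(n+d)/2}$ with $c$ small. By (7) and Lemma IV.2, there is $z\in Z$ such that each of the $2N-1$ points $\varphi_k(z)$ lies in the core of a long or a wide cell. Among these cells there are $N$, with indices $k_0<\dots<k_{N-1}$, that are all long or all wide. Call them $\Delta_0,\dots,\Delta_{N-1}$.

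The differences $u_j=k_{j+1}-k_j$ belong to $U$. Setting $u_{N-1}=1$ makes $x_j=\varphi_{k_j}(z)$ a trajectory, and each $\Phi_j$ is a map $\varphi_t$ with $t\ge1$. Let $y$ be the end point.

If all the cells are long, apply (14) with $p=x_j$ and with $h$ equal to $\theta$ times the longest semi-axis of $J_j$. Then each enclosure contains both $y$ and $y+2\varepsilon e$, a contradiction.

If all the cells are wide, take $\xi$ from Lemma IV.3. The first $n-1$ components of $\Phi_j$ are linear and the last is convex. So (9) gives

$$\Phi_j(x_j+\xi_j)=y+\xi+s_je,\qquad0\le s_j\le\kappa\varepsilon^2 .$$

By (8) and (12), we may apply (14) with $p=x_j+\xi_j$ and with $h$ equal to $\theta/2$ times the longest semi-axis of $J_j$. Here $\mu\|h\|^2\ge\kappa\varepsilon^2$. Thus each enclosure contains $y+\xi+\kappa\varepsilon^2e$. For small $\varepsilon$ this point is more than $\varepsilon$ away from $y$, again a contradiction.

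If $N\ge n$, then $d=1$, and a wide cell contains $\bar B(x_j,\theta R\varepsilon)$. For sufficiently large $R$, its image then contains $y+2\varepsilon e$. The argument for long cells thus works for any mixture of long and wide cells, and we may take $k_j=j$. ∎

### B. The pendulum

The example in [1] is the system

$$\ddot\phi=-\sin\phi-v\cos\phi-2\gamma\dot\phi,\qquad\gamma=0.01,\quad v\in\{0,\pm2\},$$

with sampling period $0.2$. We take $X=\mathbb R^2$, $K=[-\pi,\pi]^2$ and $N\ge2$, so that $d=1$. Hypothesis (H2) holds near the lower equilibrium.

The variational equation is $\ddot\zeta+2\gamma\dot\zeta+q(t)\zeta=0$, with $|q|\le\sqrt5$. By Sturm's comparison theorem, the zeros of a nonzero solution are at least $\pi5^{-1/4}>0.2$ apart. Hence (H3) holds with all $L_j=(1,0)$. By compactness, so does the conclusion of Lemma III.2 with all $L_Q=(1,0)$.

For the method of [1] with a fixed radius $r\le r_0$, an optimal quantizer, up to a constant factor, is therefore a rectangular grid. Its mesh is of order $\varepsilon$ in the angle and of order $\sqrt\varepsilon$ in the velocity. It has $\Theta(\varepsilon^{-3/2})$ cells, against order $\varepsilon^{-2}$ for cells of bounded eccentricity. With exact attainable sets, the optimum is $\Theta(\varepsilon^{-1})$. Both exponents are the same for every $N\ge2$.

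## VI. Conclusions

Under (H1)–(H3), the number of cells needed by the algorithm of [1] with a fixed radius of strong convexity can be reduced from order $\varepsilon^{-n}$ to order $\varepsilon^{-(n+\lceil n/N\rceil)/2}$, and no further. By Theorem V.1, replacing its polyhedra by zonotopes, ellipsoids or the intersections of balls used in [3] cannot improve the worst-case exponent, as long as enclosures are computed cell by cell. These results are consistent with the bounds in [6], since the number of words remains of order $\varepsilon^{-n}$.

The results have three limitations. First, we have not estimated how the constants depend on $N$ or on the sampling period. Second, the lower bounds do not cover cells with unbounded overlap, and Theorem V.1 does not cover methods that compute a new enclosure for every word of cells. Third, for nonlinear systems with exact attainable sets, we have proved the lower bound of order $\varepsilon^{-d}$ only in the cases of Theorem IV.1(c). The first case left open is $n=7$, $N=3$.

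## Appendix

Both parts of the first lemma are known; see [3, Example 3.7] and [1, Appendix].

**Lemma A.1.** *(i) An ellipsoid whose semi-axes have lengths in $[a,a']$, $a>0$, is $r$-convex for $r=a'^2/a$.*

*(ii) An $r$-convex set containing $x\pm h$ contains $\bar B(x,\|h\|^2/(2r))$.*

*Proof.* (i) After a translation, write the ellipsoid as $S\bar B(0,1)$ with $S$ symmetric and positive definite. At $p=Sf$, $\|f\|=1$, the unit outer normal is $\nu=S^{-1}f/\|S^{-1}f\|$. For $q=Sz$ with $\|z\|\le1$,

$$\langle\nu,p-q\rangle=\frac{\langle f,f-z\rangle}{\|S^{-1}f\|}\ge\frac a2\|f-z\|^2\ge\frac{\|p-q\|^2}{2r}.$$

This says that $q\in\bar B(p-r\nu,r)$. Each of these balls contains the ellipsoid and lies in the supporting half-space at $p$. Their intersection is therefore the ellipsoid.

(ii) If $x\pm h\in\bar B(z,r)$, the parallelogram law gives $\|x-z\|^2\le r^2-\|h\|^2$. Hence $\|x-z\|\le r-\|h\|^2/(2r)$. ∎

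**Lemma A.2.** *Given $n$, $N$ and $D$, there is $\tau\in(0,1]$ with the following property. For any polynomials $p_1,\dots,p_D$ of degree at most $2n$ on $\mathcal L\times\mathcal L^{N-1}$, there is $L\in\mathcal L$ with $\|p_i(L,\cdot)\|\ge\tau\|p_i\|$ for all $i$.*

*Proof.* We may assume $\|p_i\|=1$ for all $i$. The matrices $L$ with $p_i(L,\cdot)\equiv0$ form a proper algebraic set, and finitely many such sets do not cover $\mathcal L$. So $\max_L\min_i\|p_i(L,\cdot)\|$ is positive. This quantity is continuous on the compact set of normalized $D$-tuples of polynomials. Let $\tau$ be its minimum. ∎
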